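# On the Metric Property of $L^p$ Gromov-Hausdorff Distances: An Elementary Proof for Compact Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives an elementary proof of Mémoli's theorem that the $L^p$ Gromov-Hausdorff (or Gromov-Wasserstein) distance, $1\le p\le\infty$, is a metric on isomorphism classes of compact metric spaces carrying a probability measure. The proof uses no optimal couplings, no weak compactness of measures and no disintegration. Its main step is an inequality that bounds the distortion between two pairs of points by their average distortions. We also prove the properties that accompany the theorem, with convergence of random samples restricted to finite $p$, as it must be. For finite $p$ the same argument gives an explicit upper bound on Sturm's distance.

## 1. Introduction

A notion of dissimilarity between shapes should satisfy the triangle inequality, so that shapes can be replaced by samples with a controlled error. It should also vanish only for shapes that are the same. In [Mém07] Mémoli modelled shapes as compact metric spaces with probability measures and introduced a family of distances $\mathbf D_p$ between them. The main result of that paper, Proposition 6, states that $\mathbf D_p$ is a metric on isomorphism classes and lists eight further properties. A proof of the metric property appeared in [Mém11, Theorem 5.1].

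Later treatments, such as [Stu12, §1] and [Pey25, Theorem 13.19], follow the same plan; see also [CM19]. The plan rests on three results from measure theory:

1. the set of couplings is weakly compact, by Prokhorov's theorem;
2. the distortion functional is weakly lower semicontinuous, because products of weakly convergent measures converge;
3. two couplings with a common marginal can be glued, by the disintegration theorem.

The first two give an optimal coupling, whose support is the graph of an isomorphism when the distance is zero. The third gives the triangle inequality. One can also treat the case of distance zero by Gromov's reconstruction theorem [Gro99], which moves the difficulty into that theorem.

The proof given here needs none of these results. To a coupling we attach the Lipschitz function that records the average distortion at each pair $(x,y)$. This function controls the distortion at *every* two pairs (Lemma 2). When the distance is zero we take a uniform limit of such functions and read the isomorphism off its zeros. For the triangle inequality, a finite sum of product measures replaces exact gluing.

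Several ingredients come from earlier work. Gluing along a finite partition is the device used for the cut distance in [Jan13, Lemma 6.5], and [CD08] avoids general disintegration for Wasserstein distances in a similar spirit. The average distortion, minimized over couplings, is the cost in the third lower bound of [Mém07, §6.3]. The Arzelà-Ascoli theorem is applied to averages of the squared distortion in [HKW26, proof of Theorem 3.4], there to obtain a uniform law of large numbers. Lower bounds on the mass of balls are used to compare distances in [BJR07, GPW09, Mém11, HKW26]. Our contribution is Lemma 2 and its use in Propositions 2 and 3, for which we know no earlier source.

Beyond basic measure and integration theory [Dud02], the metric property requires only the following case of the Arzelà-Ascoli theorem: *a uniformly bounded sequence of 1-Lipschitz real functions on a compact metric space has a uniformly convergent subsequence.* The statement on random samples also uses the strong law of large numbers for Bernoulli variables.

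Section §2 fixes the definitions and states the theorem. Section §3 contains the whole proof of the metric property. Section §4 proves the remaining properties and the bound on Sturm's distance. Section §5 compares the argument with the usual one.

## 2. $L^p$ Gromov-Hausdorff Distances

### 2.1. Spaces and Couplings

**Definition 1** An *mm-space* is a triple $(X,d_X,\mu_X)$, where $(X,d_X)$ is a compact metric space and $\mu_X$ is a Borel probability measure. Two mm-spaces are *isomorphic* if there is a bijective isometry $\psi:\operatorname{supp}\mu_X\to\operatorname{supp}\mu_Y$ with $\psi_\#\mu_X=\mu_Y$.

As in [Mém07], we always replace $X$ by the support of its measure. Thus every nonempty open set has positive mass. We write $B(x,r)$ for the closed ball and $\mu|_A$ for the unnormalized restriction of $\mu$ to $A$.

**Definition 2** A *coupling* of $\mu_X$ and $\mu_Y$ is a Borel probability measure on $X\times Y$ with these marginals. The set $\mathcal M(\mu_X,\mu_Y)$ of couplings contains $\mu_X\otimes\mu_Y$. A *metric coupling* is a metric on the disjoint union $X\sqcup Y$ that extends $d_X$ and $d_Y$.

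### 2.2. The Distances and Their Properties

For $u=(x,y)$ and $u'=(x',y')$ in $X\times Y$, define the *distortion*
$$\Gamma(u,u'):=|d_X(x,x')-d_Y(y,y')|.$$

**Definition 3** [Mém07] For $1\le p\le\infty$ let
$$\mathbf J_p(\mu):=\tfrac12\|\Gamma\|_{L^p(\mu\otimes\mu)},\qquad \mathbf D_p(X,Y):=\inf_{\mu\in\mathcal M(\mu_X,\mu_Y)}\mathbf J_p(\mu).$$

The essential supremum of a continuous function is its maximum on the support of the measure. So for $p=\infty$ this definition and those below agree with the ones in [Mém07].

The *$p$-diameter* is $\operatorname{diam}_p(X):=\|d_X\|_{L^p(\mu_X\otimes\mu_X)}$. The *Wasserstein distance* between probability measures on a compact space $(Z,d)$, and *Sturm's distance* [Stu06], are
$$d^Z_{\mathcal W,p}(\alpha,\beta):=\inf_{\mu\in\mathcal M(\alpha,\beta)}\|d\|_{L^p(\mu)},\qquad \mathbf S_p(X,Y):=\inf_{\mu,d}\|d\|_{L^p(\mu)}.$$
The last infimum runs over couplings $\mu$ and metric couplings $d$. Finally, $d_{\mathcal{GH}}(X,Y)$ is the infimum of the Hausdorff distances between isometric copies of $X$ and $Y$ in a common metric space.

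**Theorem 1** [Mém07, Proposition 6] *Let $1\le p\le\infty$ and let $X,Y$ be mm-spaces.*

**(a)** *$\mathbf D_p$ is a metric on the set of isomorphism classes of mm-spaces.*

**(b)** *$d_{\mathcal{GH}}(X,Y)\le\mathbf D_\infty(X,Y)$, the measures having full support.*

**(c)** *For Borel probability measures $\alpha,\beta$ on a compact metric space $(Z,d)$,*
$$\mathbf D_p\big((Z,d,\alpha),(Z,d,\beta)\big)\le d^Z_{\mathcal W,p}(\alpha,\beta).$$

**(d)** *For mm-spaces $(Z,d,\alpha)$ and $(Z,d',\alpha)$,*
$$\mathbf D_p\big((Z,d,\alpha),(Z,d',\alpha)\big)\le\tfrac12\|d-d'\|_{L^p(\alpha\otimes\alpha)}.$$

**(e)** *Let $x_1,x_2,\dots$ be independent with law $\mu_X$, and let $\hat\mu_m=\frac1m\sum_{i=1}^m\delta_{x_i}$. If $p<\infty$, then $\mathbf D_p\big(X,(X,d_X,\hat\mu_m)\big)\to0$ almost surely.*

**(f)** *If $Y$ is a single point, then $\mathbf D_p(X,Y)=\frac12\operatorname{diam}_p(X)$. In general,*
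$$\mathbf D_p(X,Y)\ge\tfrac12|\operatorname{diam}_p(X)-\operatorname{diam}_p(Y)|.$$

**(g)** *$\mathbf D_p(X,Y)\le\mathbf S_p(X,Y)$, with equality for $p=\infty$.*

**(h)** *$\mathbf D_p(X,Y)\le\frac12\big(\operatorname{diam}_p(X)^p+\operatorname{diam}_p(Y)^p\big)^{1/p}$. For $p=\infty$ the right side means half the larger diameter.*

**(i)** *$\mathbf D_q\le\mathbf D_p$ for $1\le q\le p$.*

**Remark 1** The range of $p$ in (e) is not specified in [Mém07]. The statement is false for $p=\infty$; see Remark 2.

## 3. The Metric Property

Clearly $\mathbf D_p$ is finite, nonnegative and symmetric. If $\psi$ is an isomorphism, the image of $\mu_X$ under $x\mapsto(x,\psi(x))$ is a coupling with $\mathbf J_p=0$. Part (a) therefore follows from Propositions 1 and 2 below. In particular, Proposition 1 shows that $\mathbf D_p$ depends only on the isomorphism classes.

### 3.1. Cells

**Lemma 1** *For every $r>0$, an mm-space $X$ has a finite Borel partition into cells of positive mass and diameter at most $r$. Consequently*
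$$v_X(r):=\inf_{x\in X}\mu_X(B(x,r))>0.$$

*Proof.* Take a maximal set of points $a_1,\dots,a_k$ at mutual distances greater than $r/2$; it is finite by compactness. Assign each point to the nearest $a_i$, breaking ties by the smallest index. The $i$-th cell contains $B(a_i,r/4)$ and lies in $B(a_i,r/2)$. Each ball $B(x,r)$ contains the cell of $x$. ∎

### 3.2. The Triangle Inequality

**Proposition 1** *For mm-spaces $X,Y,Z$ and $1\le p\le\infty$,*
$$\mathbf D_p(X,Z)\le\mathbf D_p(X,Y)+\mathbf D_p(Y,Z).$$

*Proof.* Let $\mu\in\mathcal M(\mu_X,\mu_Y)$ and $\nu\in\mathcal M(\mu_Y,\mu_Z)$. Partition $Y$ into cells $A_i$ as in Lemma 1. On the space of quadruples $(x,y,\tilde y,z)\in(X\times Y)\times(Y\times Z)$, put
$$\lambda:=\sum_i\frac{\mu|_{X\times A_i}\otimes\nu|_{A_i\times Z}}{\mu_Y(A_i)}.$$
Both factors in the $i$-th term have mass $\mu_Y(A_i)$. Hence under $\lambda$ the pair $(x,y)$ has law $\mu$, the pair $(\tilde y,z)$ has law $\nu$, and the law of $(x,z)$ is a coupling of $\mu_X$ and $\mu_Z$. Moreover $d_Y(y,\tilde y)\le r$ almost everywhere. So, $\lambda\otimes\lambda$-almost everywhere,
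$$|d_X(x,x')-d_Z(z,z')|\le|d_X(x,x')-d_Y(y,y')|+2r+|d_Y(\tilde y,\tilde y')-d_Z(z,z')|.$$
Minkowski's inequality gives $\mathbf D_p(X,Z)\le\mathbf J_p(\mu)+r+\mathbf J_p(\nu)$. Take the infimum over $r$, $\mu$ and $\nu$. ∎

### 3.3. From Average to Pointwise Distortion

**Definition 4** The *average distortion* of a coupling $\mu$ at $u\in X\times Y$ is
$$g_\mu(u):=\int_{X\times Y}\Gamma(u,w)\,\mu(dw).$$

Thus $0\le g_\mu\le\max\Gamma$ and $\int g_\mu\,d\mu=2\mathbf J_1(\mu)$. For $u=(x,y)$, $w=(a,b)$ and any $u'$, the triangle inequalities in $X$ and $Y$ give
$$|\Gamma(u,u')-\Gamma(w,u')|\le d_X(x,a)+d_Y(y,b).\tag{1}$$
Hence $g_\mu$ is 1-Lipschitz for the metric $d_X+d_Y$.

**Lemma 2** *For every coupling $\mu$, all $u,u'\in X\times Y$ and all $r>0$,*
$$\Gamma(u,u')\le2r+\frac{g_\mu(u)+g_\mu(u')}{v_X(r)}.\tag{2}$$

*Proof.* Substituting $d_Y(y,b)\le d_X(x,a)+\Gamma(u,w)$ in (1) gives
$$\Gamma(u,u')\le2d_X(x,a)+\Gamma(u,w)+\Gamma(u',w).\tag{3}$$
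Average this with respect to $\mu$ over $w\in B(x,r)\times Y$. On this set $d_X(x,a)\le r$, and its mass is $\mu_X(B(x,r))\ge v_X(r)$. ∎

### 3.4. Spaces at Distance Zero

**Proposition 2** *If mm-spaces $X,Y$ satisfy $\mathbf D_p(X,Y)=0$ for some $1\le p\le\infty$, then they are isomorphic.*

*Proof.* Since $\mathbf J_1\le\mathbf J_p$, there are couplings $\mu_n$ with $\int g_{\mu_n}d\mu_n\to0$. By Arzelà-Ascoli we may assume that $g_{\mu_n}$ converges uniformly to a 1-Lipschitz function $g\ge0$. Then (2) holds with $g$ in place of $g_\mu$, and $\int g\,d\mu_n\to0$.

The function $h(x):=\min_y g(x,y)$ is nonnegative and 1-Lipschitz, and $\int h\,d\mu_X\le\int g\,d\mu_n\to0$. As $\mu_X$ has full support, $h\equiv0$. For each $x$, choose $\psi(x)\in Y$ with $g(x,\psi(x))=0$.

Apply (2) to $(x,\psi(x))$ and $(x',\psi(x'))$, and let $r\to0$. This shows that $\psi$ preserves distances. In particular it is continuous.

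Apply (2) to $(x,\psi(x))$ and $(x,y)$. This gives $d_Y(\psi(x),y)\le2r+g(x,y)/v_X(r)$. Hence for every 1-Lipschitz $\varphi:Y\to\mathbb R$,
$$\Big|\int\varphi\circ\psi\,d\mu_X-\int\varphi\,d\mu_Y\Big|\le\int d_Y(\psi(x),y)\,d\mu_n\le2r+\frac{\int g\,d\mu_n}{v_X(r)}.$$
Letting $n\to\infty$ and then $r\to0$ shows that the left side is zero. Lipschitz functions determine a Borel probability measure, since $(1-k\,d_Y(\cdot,C))_+\downarrow\mathbf 1_C$ as $k\to\infty$ for nonempty closed $C$. Thus $\psi_\#\mu_X=\mu_Y$. Finally, $\psi(X)$ is compact and has full measure, so it equals $Y$. ∎

This completes the proof of Theorem 1(a).

## 4. Bounds and Connections to Other Distances

We now prove parts (b) to (i). The arguments for these parts are routine and are included to make the proof of Theorem 1 complete.

### 4.1. Direct Bounds

*Proof of (c) and of the inequality in (g).* Let $d$ be the metric of $Z$ in (c), or a metric coupling in (g). Then $\Gamma(u,u')\le d(x,y)+d(x',y')$. By Minkowski's inequality, $\mathbf J_p(\mu)\le\|d\|_{L^p(\mu)}$ for every coupling $\mu$. Take infima. ∎

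*Proof of (d).* The image of $\alpha$ under $z\mapsto(z,z)$ is a coupling with $\mathbf J_p=\frac12\|d-d'\|_{L^p(\alpha\otimes\alpha)}$. ∎

*Proof of (f).* If $Y$ is a point, then $\Gamma(u,u')=d_X(x,x')$, which gives the equality. The lower bound follows from Proposition 1 applied to $X$, $Y$ and a point. ∎

*Proof of (h) and (i).* For $s,t\ge0$ we have $|s-t|\le\max(s,t)$, and so $|s-t|^p\le s^p+t^p$ for finite $p$. Taking $s=d_X(x,x')$ and $t=d_Y(y,y')$ under any coupling gives (h). Part (i) is the monotonicity of $L^p$ norms on a probability space. ∎

### 4.2. Random Samples

*Proof of (e).* Partition $X$ into cells $A_i$ as in Lemma 1, and set $\alpha_i=\mu_X(A_i)$ and $\beta_i=\hat\mu_m(A_i)$. The measure
$$\sigma:=\sum_i\frac{\mu_X|_{A_i}\otimes\hat\mu_m|_{A_i}}{\max(\alpha_i,\beta_i)}$$
has marginals $\sigma_1\le\mu_X$ and $\sigma_2\le\hat\mu_m$. Its mass is $\sum_i\min(\alpha_i,\beta_i)=:1-\eta_m$. Adding $(\mu_X-\sigma_1)\otimes(\hat\mu_m-\sigma_2)/\eta_m$, or nothing if $\eta_m=0$, makes it a coupling. Therefore
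$$d^X_{\mathcal W,p}(\mu_X,\hat\mu_m)^p\le r^p+\eta_m\operatorname{diam}(X)^p.$$
By the strong law of large numbers, almost surely $\eta_m\to0$ for each of the values $r=1,\frac12,\frac13,\dots$. Now apply (c). ∎

**Remark 2** Let $X$ consist of two points at distance 1, each of mass $\frac12$. Between $X$ and its empirical space, $\Gamma$ takes only the values 0 and 1, so $\mathbf D_\infty\in\{0,\frac12\}$. For odd $m$ the two spaces are not isomorphic, and (a) gives $\mathbf D_\infty=\frac12$. So (e) fails for $p=\infty$.

### 4.3. The Sturm and Gromov-Hausdorff Distances

The next lemma is the usual construction of a metric from a correspondence [BBI01, §7.3], with links of variable length.

**Lemma 3** *Let $R\subset X\times Y$ be nonempty. Suppose that $c:R\to\mathbb R$ satisfies $\inf c>0$ and $\Gamma(u,u')\le c(u)+c(u')$ for all $u,u'\in R$. Then some metric coupling $d$ satisfies $d\le c$ on $R$.*

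*Proof.* Extend $d_X$ and $d_Y$ by
$$d(x,y)=d(y,x):=\inf_{(a,b)\in R}\big[d_X(x,a)+c(a,b)+d_Y(b,y)\big].$$
This is positive, is at most $c$ on $R$, and satisfies $d(x,y)\le d_X(x,x')+d(x',y)$. For $(a,b),(a',b')\in R$ and $y\in Y$, the hypothesis gives
$$d_X(a,a')\le c(a,b)+c(a',b')+d_Y(b,y)+d_Y(b',y).$$
Adding $d_X(x,a)+d_X(x',a')$ and taking infima yields $d_X(x,x')\le d(x,y)+d(x',y)$. Triangles with two vertices in $Y$ are treated symmetrically. ∎

*Proof of the equality in (g).* Given a coupling $\mu$ and $\varepsilon>0$, apply Lemma 3 with $R=\operatorname{supp}\mu$ and $c\equiv\mathbf J_\infty(\mu)+\varepsilon$. It gives $\mathbf S_\infty(X,Y)\le\mathbf J_\infty(\mu)+\varepsilon$. Hence $\mathbf S_\infty\le\mathbf D_\infty$, and §4.1 gives the reverse inequality. ∎

*Proof of (b).* For any coupling $\mu$, the two projections of $\operatorname{supp}\mu$ are compact and have full measure, so they are $X$ and $Y$. In any metric coupling $d$, the Hausdorff distance between $X$ and $Y$ is therefore at most $\|d\|_{L^\infty(\mu)}$. Thus $d_{\mathcal{GH}}\le\mathbf S_\infty=\mathbf D_\infty$. ∎

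Theorem 1 is now proved. Inequality (3) also gives a converse to (g) for finite $p$.

**Proposition 3** *For mm-spaces $X,Y$, $1\le p<\infty$ and $r>0$,*
$$\mathbf S_p(X,Y)\le r+\frac{2\,\mathbf D_p(X,Y)}{v_X(r)^{1/p}}.$$

*Proof.* Fix a coupling $\mu$ and put $G(u):=\|\Gamma(u,\cdot)\|_{L^p(\mu)}$, so that $\|G\|_{L^p(\mu)}=2\mathbf J_p(\mu)$. In (3), take the $L^p$ norm in $w$ with respect to the normalized restriction of $\mu$ to $B(x,r)\times Y$. This gives $\Gamma(u,u')\le c(u)+c(u')$ for all $u,u'$, where $c:=r+v_X(r)^{-1/p}G$. Lemma 3 with $R=X\times Y$ now yields
$$\mathbf S_p(X,Y)\le\|c\|_{L^p(\mu)}\le r+2v_X(r)^{-1/p}\,\mathbf J_p(\mu).$$
Take the infimum over $\mu$. ∎

**Remark 3** The factor $v_X(r)$ does not depend on $Y$. So for finite $p$ and mm-spaces $X,Y_n$, we have $\mathbf D_p(X,Y_n)\to0$ if and only if $\mathbf S_p(X,Y_n)\to0$. This recovers the known fact that the two distances define the same topology on compact mm-spaces; see [Mém11] and [Stu12, §2].

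## 5. Conclusions

The metric property of $\mathbf D_p$ follows from a finite partition, inequality (2) and one uniformly convergent subsequence. The usual proof is also short once its three measure-theoretic inputs are granted, and the simplification lies in removing those inputs. Even on a compact space, extracting a limit coupling takes a diagonal argument followed by the construction of a measure, for instance by the Riesz representation theorem. One must then pass to the limit in a quadratic functional. Here only the diagonal argument remains, in the form of Arzelà-Ascoli, and every coupling we construct is given by an explicit formula.

The usual route has other benefits: it produces optimal couplings, and it extends to complete separable spaces [Stu12]. Neither is part of Theorem 1, and we make no claim about them here.
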